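\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\hss}{{\rm hss}}
\newcommand{\col}{{\rm col}}
\newcommand{\OPT}{{\rm OPT}}

\begin{document}
\title{Causal State-Space Distillation and Hierarchical Matrix Approximation:\\
a Logarithmic Guarantee and Hardness via Flags on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
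\maketitle

\begin{abstract}
A selective state-space model compresses its past into $k$ numbers, and it must do so before it sees the rest of the sequence.
We study the problem of finding the best such compression of a given sequence mixer, such as an attention head, when the sequences form a prefix tree of depth $L$.
The same problem governs approximation by hierarchically semiseparable (HSS) matrices with $L$ levels and rank $k$.
There, the best known polynomial-time guarantee at arbitrary rank is the factor $2L$ of Amsel et al.\ (2025).
We show that both problems are convex up to a factor $O(\log(kL))$, and we give a randomized polynomial-time algorithm that attains this factor without increasing $k$.
For an $N\times N$ matrix, this replaces $O(\log (N/k))$ by $O(\log k+\log\log N)$.
We also prove that, under the Small Set Expansion Hypothesis, a factor $cL$ is NP-hard for every large fixed $L$ when $k$ is part of the input.
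Under that hypothesis neither problem has a constant-factor approximation, and $2L$ is optimal up to a constant among guarantees that depend only on $L$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Nested Compression in Machine Learning.}
Many efficient models summarize data in stages, and each summary is computed from earlier summaries.
Selective state-space models (SSMs) replace the growing cache of an attention layer by a state of fixed size \citep{Gu:2023,Dao:2024}.
Hierarchical low-rank matrices with nested bases replace dense kernel matrices by structures of linear size \citep{Xia:2010,Chen:2017}.
A single stage of linear compression is solved by the singular value decomposition (SVD).
With several stages, a direction dropped early stays lost, and the choices at different stages have to be coordinated.

\paragraph{Distillation and Hierarchical Approximation.}
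Earlier work treats (a)~state-space models and (b)~hierarchical matrices separately.

For state-space models, \citet{Dewilde:1998} develop the realization theory and Hankel-norm reduction of a single time-varying system.
\citet{Dao:2024} identify SSMs with semiseparable matrices, and \citet{Chattopadhyay:2026} apply realization theory to the mixing matrices of Transformers.
\citet{Bick:2024} distill attention into a selective SSM. Their first step minimizes the Frobenius distance between the two mixing matrices by gradient descent.
For low-rank approximation of one matrix under a triangular mask, \citet{Musco:2021} obtain an additive error bound with a larger rank.
None of these works gives a relative error guarantee when the model must serve several continuations of the same prefix.
A discrete relative of that problem is paging against a known distribution, where a constant factor from the best online policy is attainable \citep{Lund:1999}.

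For hierarchically semiseparable (HSS) matrices, the standard algorithms compress one level at a time \citep{Xia:2010}.
\citet{Amsel:2025} prove the first polynomial-time relative error bound. With $L$ levels, the level-by-level SVD has squared error at most $2L$ times the optimum.
Their result leaves two questions. Can an efficient algorithm avoid paying once for each level? Can the factor be made an absolute constant?

\paragraph{Contributions.}
We reduce both problems to a trace minimization over nested subspaces on a tree, and we answer the two questions.

\begin{itemize}
\setlength{\itemsep}{0pt}
\item
We prove that this trace minimization is convex up to a factor $O(\log(kL))$, where $k$ is the rank and $L$ is the depth.
Every point of a semidefinite relaxation, multiplied by this factor, dominates an average of exactly feasible solutions (Theorem~\ref{thm:convex}).
There are instances on which the factor is tight (Theorem~\ref{thm:gap}).

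\item
We obtain randomized polynomial-time $O(\log(kL))$-approximations for causal distillation and for HSS approximation, with no increase in the state size or the rank (Theorem~\ref{thm:alg}).
For $N\times N$ matrices this improves the order of the bound $2L$ whenever $k=N^{o(1)}$.
For polylogarithmic $k$, the factor drops from $O(\log N)$ to $O(\log\log N)$.

\item
We show that some dependence on $k$ is necessary.
Under the Small Set Expansion Hypothesis, both problems are NP-hard to approximate within $cL$ for every large fixed $L$, where $c>0$ is an absolute constant (Theorem~\ref{thm:hard}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:problems} states the two problems.
Section~\ref{sec:flags} rewrites them in terms of flags and proves the convexity theorem.
Section~\ref{sec:algorithm} gives the algorithm, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:conclusion} lists what remains open.

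\paragraph{Notations.}
We write $P_W$ for the orthogonal projector onto a subspace $W$, $\preceq$ for the semidefinite order, and $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue.
All projectors are orthogonal.
In a rooted tree, $t^-$ is the parent of $t$, and $s\le t$ means that $s$ lies on the path from the root to $t$.
This path has $|t|$ nodes.
Quantities indexed by the parent of the root are zero.
For $Z\succeq0$ we often use
\begin{equation}\label{eq:split}
(A+B)^TZ(A+B)\preceq 2A^TZA+2B^TZB .
\end{equation}

\section{Distillation and causality issue}\label{sec:problems}

\paragraph{Selective state-space models.}
A finite collection of token sequences of length at most $L$, with a common start symbol, forms a prefix tree $\mathcal T$.
Let $p_t$ be the probability of the prefix $t$.
A causal sequence mixer assigns to $t$ a matrix $T_t$, which maps the values $u=(u_1,\dots,u_{|t|})\in\RR^{b|t|}$ to the current output.
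For an attention head, $b=1$ and $T_t$ is the last row of the attention matrix of the prefix.
A selective SSM of state size $k\ge1$ computes
\[
h_t=A_th_{t^-}+B_tu_{|t|}\in\RR^k,\qquad y_t=C_th_t .
\]
Thus $h_t=H_tu$, where $H_t=[\,A_tH_{t^-},\ B_t\,]$.
We allow $A_t,B_t,C_t$ to be arbitrary functions of the prefix.
The {\em causal distillation problem} is
\begin{equation}\label{eq:distill}
\min_{(A_t,B_t,C_t)_{t\in\mathcal T}}\ \sum_{t\in\mathcal T}p_t\norm{T_t-C_tH_t}_F^2 .
\end{equation}
This is the mean-square form of the matrix matching objective of \citet{Bick:2024}.

\paragraph{Causality issue.}
Problem~\eqref{eq:distill} cannot be solved one sequence at a time, because sequences with a common prefix must use the same transitions on it.
For example, take $k=b=1$, and let a fair coin at the third position decide whether the only nonzero output is $u_1$ or $u_2$.
Each sequence alone is realized exactly.
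However, the state after two steps is a single linear form in $(u_1,u_2)$, and the optimum of~\eqref{eq:distill} is $1/2$.

\paragraph{Hierarchical matrices.}
Let $N=2^{L+1}k$.
Repeated bisection of $\{1,\dots,N\}$ gives a binary tree with levels $0,\dots,L$.
Its nodes are intervals $I_t$, and its leaves have size $2k$.
A matrix $S\in\RR^{N\times N}$ belongs to ${\rm HSS}(L,k)$ if every block column $S(I_t^c,I_t)$ and every block row $S(I_t,I_t^c)$ has rank at most $k$.
This is the usual rank description \citep{Xia:2010} of the class studied by \citet{Amsel:2025}.
The {\em HSS approximation problem} is
\begin{equation}\label{eq:hss}
\hss(M)=\min_{S\in{\rm HSS}(L,k)}\norm{M-S}_F^2 .
\end{equation}

\section{Flags on a tree and hidden convexity}\label{sec:flags}

\subsection{Tree flag model}

\begin{definition}\label{def:flag}
Let $\mathcal T$ be a rooted tree with $|t|\le L$ for all $t$.
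Let $X_t\subseteq\RR^n$ be coordinate subspaces with $X_{t^-}\subseteq X_t$.
A {\em flag} is a family of subspaces with $W_{t^-}\subseteq W_t\subseteq X_t$.
It is {\em feasible} if $\dim W_t\ge d_t:=\dim X_t-k$ for all $t$.
A family of matrices is {\em monotone} if $0\preceq Z_{t^-}\preceq Z_t$ and $\range Z_t\subseteq X_t$ for all $t$.
\end{definition}

The subspace $W_t$ represents the directions that have been forgotten at $t$.
Given matrices $Q_t\succeq0$, the {\em flag problem} is
\begin{equation}\label{eq:flag}
\OPT=\min_{W\text{ feasible}}\ \sum_{t}\Tr(Q_tP_{W_t}).
\end{equation}
We call the sum the cost of $W$.

\subsection{Both problems as trace optimization}

\begin{lemma}\label{lem:ssm}
Let $X_t$ be the span of the first $b|t|$ coordinates of $\RR^{bL}$, and let $Q_t=p_tT_t^TT_t$.
Every SSM yields a feasible flag whose cost is at most its error in~\eqref{eq:distill}.
Every feasible flag yields an SSM whose error equals its cost.
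\end{lemma}

\begin{proof}
Given an SSM, let $W_t=\ker H_t\subseteq X_t$.
The recursion for $H_t$ shows that these spaces are nested, and they have codimension at most $k$.
Moreover, $\norm{T_t-C_tH_t}_F\ge\norm{T_tP_{W_t}}_F$.

Conversely, let the rows of $H_t$ be an orthonormal basis of $X_t\cap W_t^\perp$, padded with zero rows.
The first $b(|t|-1)$ columns of $H_t$ annihilate $W_{t^-}=\ker H_{t^-}$, so they have the form $A_tH_{t^-}$.
Let $B_t$ be the remaining columns, and let $C_t=T_tH_t^T$.
Then $T_t-C_tH_t=T_tP_{W_t}$.
\end{proof}

For HSS matrices we separate the two kinds of constraints.
Let $\col(M)$ be the minimum in~\eqref{eq:hss} when only the block columns are constrained.
The usual bases of an HSS matrix are nested from the leaves to the root.
We work instead with left null spaces, which are nested from the root to the leaves.

\begin{lemma}\label{lem:hss}
\begin{enumerate}
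\item[(a)]
Let $X_t=\RR^{I_t^c}$. At a leaf $\ell$ let $Q_\ell=M_\ell M_\ell^T$ with $M_\ell=M(I_\ell^c,I_\ell)$, and let $Q_t=0$ at the other nodes.
Then $\OPT=\col(M)$, and every feasible flag yields a matrix that satisfies the column constraints and whose error equals its cost.
\item[(b)]
If $S^{c}$ satisfies the column constraints and $S^{r}$ the row constraints, then one can compute $S\in{\rm HSS}(L,k)$ with
$\norm{M-S}_F^2\le\norm{M-S^c}_F^2+\norm{M-S^r}_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $S$, let $W_t\subseteq X_t$ be the left null space of $S(I_t^c,I_t)$.
A vector in $W_{t^-}$ is supported in $I_t^c$ and annihilates the columns in $I_t$.
Hence $W$ is a flag, and it is feasible if $S$ satisfies the column constraints.
We have $\norm{M_\ell-S(I_\ell^c,I_\ell)}_F\ge\norm{P_{W_\ell}M_\ell}_F$, so its cost is at most $\norm{M-S}_F^2$.
Conversely, given a feasible flag, replace each $M_\ell$ by $(I-P_{W_\ell})M_\ell$.
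Since $W_t\subseteq W_\ell$ for all leaves $\ell\ge t$, the new block column of $t$ is annihilated by $W_t$. Its rank is therefore at most $k$.

(b) This is the two-sided projection argument of \citet[Theorem~3.2]{Amsel:2025}, applied to all levels at once.
Let $\mathcal V_t$ be the row space of $S^c(I_t^c,I_t)$, and let $\mathcal U_t$ be the column space of $S^r(I_t,I_t^c)$.
For siblings $s,t$ set $S(I_s,I_t)=P_{\mathcal U_s}M(I_s,I_t)P_{\mathcal V_t}$, and keep the diagonal leaf blocks of $M$.
If $t'\le t$, then the restriction to $I_t$ of a vector in $\mathcal V_{t'}$ lies in $\mathcal V_t$.
So all rows of $S(I_t^c,I_t)$ lie in $\mathcal V_t$.
The same argument applies to block rows, and $S\in{\rm HSS}(L,k)$.
For $E=M(I_s,I_t)$,
\[
\norm{E-P_{\mathcal U_s}EP_{\mathcal V_t}}_F^2
\le\norm{E-P_{\mathcal U_s}E}_F^2+\norm{E-EP_{\mathcal V_t}}_F^2
\le\norm{E-S^r(I_s,I_t)}_F^2+\norm{E-S^c(I_s,I_t)}_F^2 .
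\]
Summing over the sibling blocks gives the claim.
\end{proof}

\subsection{From monotone families to flags}\label{sec:monotone}

The first lemma rests on the standard fact that a nonnegative subspace of an indefinite form extends to one of maximal dimension \citep{Gohberg:2005}.

\begin{lemma}\label{lem:extend}
For a monotone family $Z$, one can compute a flag $W$ such that $P_{W_t}\preceq Z_t$ and $\dim W_t$ is at least the number of eigenvalues of $Z_t$ that exceed $1$.
\end{lemma}

\begin{proof}
For a subspace $W$, the inequality $P_W\preceq Z_t$ holds exactly when $W\subseteq\range Z_t$ and the form $\Phi=I-Z_t^{+}$ is nonnegative on $W$.
Here $Z_t^+$ is the pseudoinverse.
Start with $W=W_{t^-}$, which satisfies $P_W\preceq Z_{t^-}\preceq Z_t$.
Let $\mathcal G$ be the span of the eigenvectors of $Z_t$ with eigenvalue above $1$. The form $\Phi$ is positive definite on $\mathcal G$.
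If $\dim W<\dim\mathcal G$, there is a nonzero $g\in\mathcal G$ with $g^T\Phi x=0$ for all $x\in W$.
Then $g\notin W$ because $g^T\Phi g>0$, and $\Phi$ is nonnegative on $W+\RR g$.
We add $g$ and repeat.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $F$ be a flag, let $G_t=I-P_{F_t}$, and let $Z$ be monotone.
Suppose that $G_tZ_tG_t$ has at least $j_t\ge0$ eigenvalues that are at least $1$.
Then one can compute a flag $W$ with
\[
\dim W_t\ge\dim F_t+j_t\qquad\text{and}\qquad G_tP_{W_t}G_t\preceq3\,G_tZ_tG_t .
\]
\end{lemma}

\begin{proof}
Let $z=\max_t\norm{Z_t}_2$ and $Z_t'=3Z_t+(3z+2)P_{F_t}$. This family is monotone.
By~\eqref{eq:split}, $G_tZ_tG_t\preceq2Z_t+2zP_{F_t}$.
Hence $Z_t'\succeq\frac32G_tZ_tG_t+2P_{F_t}$, and $Z_t'$ has at least $\dim F_t+j_t$ eigenvalues above $1$.
Apply Lemma~\ref{lem:extend} to $Z'$, and note that $G_tZ_t'G_t=3G_tZ_tG_t$.
\end{proof}

\paragraph{The level-by-level bound.}
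Let $\bar Q_s=\sum_{t\ge s}Q_t$.
Let $\Pi_s$ project onto the $\max\{d_s,0\}$ lowest eigenvectors of the compression of $\bar Q_s$ to $X_s$.
Applied to $Z_t=2\sum_{s\le t}\Pi_s$, Lemma~\ref{lem:extend} gives a feasible flag of cost at most $2\sum_s\Tr(\bar Q_s\Pi_s)$.
Each term $\Tr(\bar Q_s\Pi_s)$ is at most the cost of an optimal flag on the subtree of $s$, and nodes of equal depth have disjoint subtrees.
So this flag costs at most $2L\cdot\OPT$.
To do better, different levels must forget the same directions.

\subsection{Hidden convexity}\label{sec:hidden}

The convex hull of the projectors of rank $d$ is $\{0\preceq Y\preceq I,\ \Tr Y=d\}$ \citep{Overton:1992}.
Accordingly, we call a monotone family $Y$ a {\em fractional flag} if $Y_t\preceq I$ and $\Tr Y_t\ge d_t$ for all $t$.
The projectors of a feasible flag form a fractional flag. So the semidefinite program
\begin{equation}\label{eq:sdp}
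\min_{Y\text{ fractional flag}}\ \sum_t\Tr(Q_tY_t)
\end{equation}
has value at most $\OPT$.

Lemma~\ref{lem:extend} rounds the large eigenvalues of $Y$.
The small eigenvalues must be gathered into whole directions by sampling, and the sample must be adequate at every node.
The next lemma achieves this with constant oversampling, for a tree of any size.
The idea of repairing a sample along an ordering of the items comes from quasi-uniform sampling in geometric set cover \citep{Varadarajan:2010,Chan:2012}.
We order the items by age, which does not depend on future branches.
Throughout, $\beta=19/20$, and $p_0\ge4$ is a fixed integer with
\begin{equation}\label{eq:p0}
2\sum_{p\ge p_0}\varepsilon_p+2^{2-p_0}\le\frac1{100},\qquad\text{where }\varepsilon_p=2^{-p/8}.
\end{equation}

\begin{lemma}\label{lem:select}
Let $F$ be a flag, let $G_t=I-P_{F_t}$, and let $w=2^{-p_1}$ for an integer $p_1\ge p_0$.
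Consider finitely many items. Item $i$ has a vector $v_i$ and a set of nodes at which it is {\em alive}.
Assume that
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] on every path from the root, the nodes at which $i$ is alive are consecutive;
\item[(ii)] $\beta<\norm{G_tv_i}^2\le1$ whenever $i$ is alive at $t$;
\item[(iii)] $K_t:=w\sum_{i\text{ alive at }t}G_tv_iv_i^TG_t\preceq I$ for all $t$.
\end{enumerate}
Let $m_t$ be $w$ times the number of items alive at $t$.
Then one can draw sets $J_t\supseteq J_{t^-}$, consisting of items alive at some $s\le t$, with the following properties.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] $\Pr[i\in J_t]\le C_0w$ for all $i$ and $t$, where $C_0$ is an absolute constant.
\item[(b)] For every outcome, if $m_t\ge1/2$ and $\Pi$ is a projector of rank at most $2m_t$ with $\Tr(\Pi K_t)\le\frac23m_t$, then some $i\in J_t$ satisfies $\norm{(I-\Pi)G_tv_i}^2\ge1/4$.
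\end{enumerate}
\end{lemma}

\begin{proof}
Draw independent uniform variables $\theta_i\in[0,1]$.
For $p_0\le p\le p_1$ let
\[
\xi_i^p=2^{-p}\,\mathbf 1[\theta_i\le2^pw]-w .
\]
Let $O$ be a set of items alive at $t$, and put $\bar m(O)=\max\{w|O|,1/2\}$.
We call $O$ {\em $p$-good at $t$} if
\begin{equation}\label{eq:good}
\Big|\sum_{i\in O}\xi_i^p\Big|\le\varepsilon_p\,\bar m(O)
\qquad\text{and}\qquad
\Big\|\sum_{i\in O}\xi_i^p\,G_tv_iv_i^TG_t\Big\|_F\le\varepsilon_p\sqrt{\bar m(O)} .
\end{equation}
Every set is $p_1$-good, because $\xi_i^{p_1}=0$.

Order the items alive at $t$ by the node on the path to $t$ at which they became alive, earliest first. Break ties by a fixed order.
Let $O_i(t)$ be the set of items that are alive at $t$ and precede $i$.
Let $\Lambda_i(t)$ be the least $p\ge p_0$ such that $O_i(t)$ is $p'$-good at $t$ for all $p\le p'\le p_1$.
We obtain $J_t$ from $J_{t^-}$ by adding every item $i$ that is alive at $t$ and satisfies $\theta_i\le2^{\Lambda_i(t)}w$.

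\medskip\noindent{\em Proof of (a).}
Fix $i$ and $t$, and let $s$ range over the nodes $s\le t$ at which $i$ is alive. We may assume that there is such a node.
By (i), the sets $O_i(s)$ decrease as $s$ moves away from the root. They are deterministic and do not contain $i$.
So $\Lambda=\max_s\Lambda_i(s)$ is independent of $\theta_i$, and $\Pr[i\in J_t]\le w\,\EE 2^{\Lambda}$.
Let $\mathcal B_p$ be the event that $O_i(s)$ fails to be $p$-good at $s$ for some $s$.
If $\Lambda=p+1>p_0$, then $\mathcal B_p$ occurs. Hence
\[
\EE2^\Lambda\le2^{p_0}+\sum_{p\ge p_0}2^{p+1}\Pr[\mathcal B_p].
\]
It suffices to show that $\Pr[\mathcal B_p]\le352\cdot4^{-p}\varepsilon_p^{-4}=352\cdot2^{-3p/2}$.

Fix $m\in\{1,2,4,\dots\}$, and consider the nodes $s$ with $m/2\le\bar m(O_i(s))<m$.
Let $s_0$ be the first of them.
Number the items of $O_i(s_0)$ so that each later set $O_i(s)$ is an initial segment.
Put $u_j=G_{s_0}v_j$ and $\xi_j=\xi_j^p$.
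Since $G_s=G_sG_{s_0}$, the matrix in~\eqref{eq:good} at $s$ is a compression of a partial sum of $\sum_j\xi_ju_ju_j^T$.
Compression does not increase the Frobenius norm, so it is enough to control partial sums.

The $\xi_j$ are independent and centered, with $\EE\xi_j^2\le2^{-p}w$ and $\EE\xi_j^4\le8^{-p}w$.
Let $a_j$ be vectors of norm at most $1$ in a Euclidean space, and let $\Sigma_l=\sum_{j\le l}\xi_ja_j$.
Then $\EE\norm{\Sigma_l}^2\le2^{-p}m$, the sequence $\norm{\Sigma_l}^2-\EE\norm{\Sigma_l}^2$ is a martingale, and
\begin{equation}\label{eq:var}
\Var\norm{\Sigma_l}^2\le8^{-p}m+2\cdot4^{-p}w^2\sum_{j,j'}\langle a_j,a_{j'}\rangle^2 .
\end{equation}
Note that $2^{-p}\le\varepsilon_p^2/8$ for $p\ge4$.

First take $a_j=u_ju_j^T$. The matrix $K=w\sum_ju_ju_j^T$ satisfies $K\preceq I$ by (iii). Therefore
\[
w^2\sum_{j,j'}\langle a_j,a_{j'}\rangle^2\le w^2\sum_{j,j'}\langle u_j,u_{j'}\rangle^2=\Tr K^2\le\Tr K\le m ,
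\]
and~\eqref{eq:var} is at most $3\cdot4^{-p}m$.
If the second condition in~\eqref{eq:good} fails, the martingale exceeds $\varepsilon_p^2m/4$.
By Doob's maximal inequality, this has probability at most $48\cdot4^{-p}\varepsilon_p^{-4}/m$.

Next take $a_j=1$. Now~\eqref{eq:var} is at most $3\cdot4^{-p}m^2$.
If the first condition fails, the martingale exceeds $\varepsilon_p^2m^2/8$.
This has probability at most $192\cdot4^{-p}\varepsilon_p^{-4}/m^2$.
Summing both bounds over $m$ proves the bound on $\Pr[\mathcal B_p]$.

\medskip\noindent{\em Proof of (b).}
Number the items alive at $t$ in their order as $1,\dots,l$, and put $u_i=G_tv_i$.
For $p_0\le p\le p_1$ let $i_p$ be the largest $i$ with $\Lambda_i(t)\le p$. It exists because $O_1(t)$ is empty.
Put $i_{p_0-1}=1$.
The indices $i_p$ are nondecreasing and $i_{p_1}=l$.
So the blocks $\{i_{p-1},\dots,i_p-1\}$ partition $\{1,\dots,l-1\}$.

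Give an item $i$ in block $p$ the weight $\mu_i=w+\xi_i^p\ge0$.
Block $p$ is the difference of the sets $O_{i_p}(t)$ and $O_{i_{p-1}}(t)$.
Both are $p$-good at $t$, and both have $\bar m\le m_t$.
Now reset to zero the weight of the first item of each nonempty block $p>p_0$, and set $\mu_l=0$.
These items add at most $\sum_{p>p_0}2^{-p}+w\le2^{1-p_0}$ to the deviations below.
Since $m_t\ge1/2$, conditions~\eqref{eq:p0} and~\eqref{eq:good} give
\[
\Big|\sum_i\mu_i-m_t\Big|\le\frac{m_t}{100},
\qquad
\Big\|\sum_i\mu_iu_iu_i^T-K_t\Big\|_F\le\frac{\sqrt{m_t}}{100}.
\]
Suppose that $\mu_i>0$ and $i$ lies in block $p$. Then $\theta_i\le2^pw$.
Also $\Lambda_i(t)\ge p$, because $p=p_0$ or $i>i_{p-1}$.
Hence $i\in J_t$.
Finally, by (ii) and $\norm{\Pi}_F\le\sqrt{2m_t}$,
\[
\sum_i\mu_i\norm{(I-\Pi)u_i}^2
\ge\Big(0.95\cdot0.99-\frac23-\frac{\sqrt2}{100}\Big)m_t
>\frac{1.01}{4}\,m_t\ge\frac14\sum_i\mu_i .
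\]
So some item with $\mu_i>0$ has the required property.
\end{proof}

We now prove the convexity theorem. Its bound holds in the semidefinite order, so the rounding does not need to know the costs.

\begin{theorem}\label{thm:convex}
There is an absolute constant $C$ such that, for every fractional flag $Y$, one can draw a random flag $W$ that is always feasible and satisfies
\[
\EE P_{W_t}\preceq C\log(2kL)\,Y_t\qquad\text{for all }t .
\]
\end{theorem}

\begin{proof}
{\em Large eigenvalues.}
Apply Lemma~\ref{lem:extend} to $2Y$, and call the resulting flag $F$.
Put
\[
f_t=\dim F_t,\qquad G_t=I-P_{F_t},\qquad \bar Y_t=G_tY_tG_t,\qquad j_t=\max\{d_t-f_t,0\}.
\]
Then $P_{F_t}\preceq2Y_t$, and $\lambda_i(Y_t)\le1/2$ for $i>f_t$.
Since $\Tr(P_{X_t}-Y_t)\le k$, we get $\dim X_t-f_t\le2k$.
Together with~\eqref{eq:split}, this gives
\begin{equation}\label{eq:ybar}
\Tr\bar Y_t\le2k,\qquad \bar Y_t\preceq2Y_t+2P_{F_t}\preceq6Y_t .
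\end{equation}
Suppose that $j_t\ge1$, and let $\Pi$ be a projector of rank $j_t-1$.
Cauchy interlacing gives $\lambda_i(\bar Y_t)\ge\lambda_{i+f_t}(Y_t)$. Hence
\begin{equation}\label{eq:tail}
\Tr\big((I-\Pi)\bar Y_t\big)\ge\sum_{i\ge f_t+j_t}\lambda_i(Y_t)\ge d_t-f_t-\frac{j_t-1}2=\frac{j_t+1}2 .
\end{equation}

\medskip\noindent{\em Items.}
At each node $s$, write $Y_s-Y_{s^-}$ as a sum of at most $n$ matrices $zz^T$, and ignore those with $G_sz=0$.
Let $R=\lceil\log(8kL)/\log(1/\beta)\rceil$, and let $w=2^{-p_1}$ with $p_1=\max\{p_0,\lceil\log_2(4nL)\rceil\}$.
For each such $z$ and each $\rho\in\{0,\dots,R-1\}$, put $x=\beta^{\rho}\norm{G_sz}^2$.
Create $\lfloor x/w\rfloor$ items, each with the vector $v=z/\sqrt x$.
Declare them alive at $t$ if $t\ge s$ and $\beta<\norm{G_tv}^2\le1$.

Conditions (i) and (ii) of Lemma~\ref{lem:select} hold, because $\norm{G_tv}$ is nonincreasing along a path.
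For given $z$ and $t$, at most one value of $\rho$ satisfies the condition for being alive, and $xvv^T=zz^T$.
So $K_t\preceq\bar Y_t\preceq I$, which is (iii).

We bound the trace that is lost.
If no $\rho$ satisfies the condition, then $\norm{G_tz}^2\le\beta^R\norm{G_sz}^2$.
The vectors $z$ of one node $s$ have $\sum_z\norm{G_sz}^2\le\Tr\bar Y_s\le2k$.
Rounding $x/w$ down loses at most $w$ for each $z$. Therefore
\[
\Tr(\bar Y_t-K_t)\le2kL\beta^R+nLw\le\frac12 .
\]
If $j_t\ge1$ and $\Pi$ has rank $j_t-1$, then~\eqref{eq:tail} gives $\Tr((I-\Pi)K_t)\ge j_t/2$, while $\Tr(\Pi K_t)\le j_t-1$.
Since $\Tr K_t\le m_t$, it follows that
\begin{equation}\label{eq:spread}
m_t\ge\frac{j_t}2\qquad\text{and}\qquad\Tr(\Pi K_t)\le\frac23m_t .
\end{equation}

\medskip\noindent{\em Completion.}
Draw the sets $J_t$ of Lemma~\ref{lem:select}, and let $Z_t=4\sum_{i\in J_t}v_iv_i^T$. This family is monotone.
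If $j_t\ge1$, let $\Pi$ project onto the top $j_t-1$ eigenvectors of $G_tZ_tG_t$.
By~\eqref{eq:spread} and part (b) of the lemma,
\[
\lambda_{j_t}(G_tZ_tG_t)=\norm{(I-\Pi)G_tZ_tG_t(I-\Pi)}_2\ge1 .
\]
Lemma~\ref{lem:complete} now gives a flag $W$ with $\dim W_t\ge f_t+j_t\ge d_t$.
By part (a), $\EE Z_t\preceq4C_0R\,Y_t$.
Using~\eqref{eq:split} and~\eqref{eq:ybar}, we conclude that
\[
\EE P_{W_t}\preceq2\,\EE\,G_tP_{W_t}G_t+2P_{F_t}\preceq24C_0R\,\bar Y_t+4Y_t\preceq(144C_0R+4)\,Y_t .\qedhere
\]
\end{proof}

\section{Algorithm}\label{sec:algorithm}

\subsection{Approximation guarantee}

The input is rational.
We count exact arithmetic operations, square roots, symmetric eigendecompositions and uniform random numbers as elementary steps.

\begin{theorem}\label{thm:alg}
There are randomized polynomial-time algorithms with the following guarantees.
\begin{enumerate}
\setlength{\itemsep}{0pt}
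\item[(a)] For a prefix tree of depth $L$, the output is a selective SSM of state size $k$. Its expected error is $O(\log(2kL))$ times the optimum of~\eqref{eq:distill}.
\item[(b)] For $M\in\RR^{N\times N}$, the output is a matrix $S\in{\rm HSS}(L,k)$ with
\[
\EE\norm{M-S}_F^2=O(\log k+\log\log N)\cdot\hss(M).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the flag problem first.
The spaces $X_t\cap\ker\bar Q_t$ form a flag of cost zero. If this flag is feasible, we return it.
Otherwise there is a node $t$ at which every feasible flag contains a unit vector orthogonal to $X_t\cap\ker\bar Q_t$.
Then $\OPT\ge\epsilon$, where $\epsilon$ is the least nonzero eigenvalue of the compression of $\bar Q_t$ to $X_t$.
This is a rational matrix, so $\log(1/\epsilon)$ is at most polynomial in the input length.

The feasible set of~\eqref{eq:sdp} is bounded.
The point $Y_t=(1-1/(2n|t|))P_{X_t}$ is strictly feasible on the spaces $X_t$, with an inverse polynomial margin.
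So a fractional flag of cost at most $\OPT+\epsilon\le2\,\OPT$ can be found in polynomial time \citep{Grotschel:1988}.
The proof of Theorem~\ref{thm:convex} uses polynomially many items, because $x\le1$ and $1/w=O(nL)$.
It produces a feasible flag of expected cost at most $2C\log(2kL)\,\OPT$.

Part (a) follows from Lemma~\ref{lem:ssm}.
For (b), apply the above to $M$ and to $M^T$ through Lemma~\ref{lem:hss}(a), and combine the results by Lemma~\ref{lem:hss}(b).
Both $\col(M)$ and $\col(M^T)$ are at most $\hss(M)$, and the paths of the tree have $L+1\le\log_2N$ nodes.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg:flag} collects the steps for the flag problem.

\begin{algorithm}[H]
\caption{FlagRound}\label{alg:flag}
\begin{algorithmic}[1]
\REQUIRE tree $\mathcal T$, spaces $X_t$, costs $Q_t\succeq0$, rank $k$.
\ENSURE a feasible flag $W$ of expected cost $O(\log(2kL))\cdot\OPT$.
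\STATE If the flag $X_t\cap\ker\bar Q_t$ is feasible, return it.
\STATE Find a fractional flag $Y$ of cost at most $2\,\OPT$ by solving~\eqref{eq:sdp}.
\STATE Apply Lemma~\ref{lem:extend} to $2Y$ to obtain $F$.
\STATE Form the items of Theorem~\ref{thm:convex}, and draw the sets $J_t$ of Lemma~\ref{lem:select}.
\STATE Apply Lemma~\ref{lem:complete} to $F$ and $Z_t=4\sum_{i\in J_t}v_iv_i^T$, and return the flag.
\end{algorithmic}
\end{algorithm}

We add three comments on the scope of the result.
\begin{enumerate}
\item The factor does not depend on the number of sequences, on the branching of the tree, or on the dimension of the values. The running time is polynomial in all three.
\item The constant $C$ is very large, and we have not tried to optimize it. The improvement is asymptotic. One can run the level-by-level method as well and keep the better solution.
\item In~\eqref{eq:distill} the transitions are unrestricted functions of the prefix. We do not address a particular neural parameterization of them, or prefixes outside $\mathcal T$.
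\end{enumerate}

\section{Lower bounds}\label{sec:lower}

We construct matrices for which a $\delta$ fraction of the relevant directions must be forgotten at every level.
The same directions can serve all levels only if a given graph has a small set that does not expand.
In this section, all constants hidden in $O(\cdot)$ are absolute.
For an $n\times n$ matrix we write $\tau(Z)=\Tr(Z)/n$ and $|Z|^2=\norm{Z}_F^2/n$.

\subsection{Instances}

\paragraph{Small set expansion.}
Consider a $d$-regular graph on a vertex set $V$. An {\em arc} is an edge with a direction.
For $S\subseteq V$, let $e(S)$ be the fraction of arcs with both ends in $S$.
The Small Set Expansion Hypothesis (SSEH) of \citet{Raghavendra:2010} states that for every $\eta>0$ there is $\delta\in(0,1/2]$ for which the following cases are NP-hard to distinguish.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[] {\sc Yes}: some $S$ with $|S|=\delta|V|$ has $e(S)\ge(1-\eta)\delta$.
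\item[] {\sc No}: every $S$ with $|S|=\delta|V|$ has $e(S)\le\eta\delta$.
\end{itemize}
Here $\delta|V|$ is an integer. We may assume that it is at least $2$.

\paragraph{Expanding permutations.}
We use the theorem of \citet{Kassabov:2007} that the symmetric groups have explicit Cayley graphs of bounded degree with a uniform spectral gap.
That is, there are absolute constants $g,\kappa>0$ and, for each $D$, explicit permutations $\sigma_1,\dots,\sigma_g\in{\rm Sym}(D)$ such that, in every orthogonal representation,
\begin{equation}\label{eq:kassabov}
\sum_{j=1}^g\norm{\sigma_jx-x}^2\ge\kappa\norm{x-\bar x}^2 .
\end{equation}
Here $\bar x$ is the average of $x$ over the group.
We apply this to conjugation of matrices, as in the quantum expanders of \citet{Harrow:2008}.

\paragraph{Splittings.}
Let $a=\lceil\log_2(g+4)\rceil$ and $L\ge a+2$. Put
\[
r=\Big\lfloor\frac{L-1}{a+1}\Big\rfloor,\qquad \eta=(192\,r)^{-2},\qquad \nu=\lceil\log_2|V|\rceil .
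\]
Identify $V$ with a subset of $\mathbb F_2^\nu$.
For an integer $q\ge L$ to be fixed below, and for $0\le i\le r$, let
\[
D_i=d\cdot2^{\nu}\cdot2^{q+r-i},\qquad\mathcal H_i=\RR^V\otimes\RR^{D_i},\qquad n_i=\dim\mathcal H_i .
\]
A coordinate of $\mathcal H_i$ consists of a vertex $u$, the number of an arc leaving $u$, a vector $\alpha\in\mathbb F_2^\nu$, and $q+r-i$ further bits.
The last bit gives a decomposition $\mathcal H_i=\mathcal H_{i+1}\oplus\mathcal H_{i+1}$.
On $\mathcal H_{i+1}$ consider the following $g+3$ signed permutation matrices $O$:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item the identity and the matrices $I\otimes\sigma_j$, with $D=D_{i+1}$;
\item the diagonal matrix $\Theta$ with entries $(-1)^{\langle u,\alpha\rangle}$;
\item the matrix ${\rm Rot}$ that reverses the arc and keeps the other indices. This is the rotation map of \citet{Reingold:2002}.
\end{itemize}
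A {\em splitting} is a pair of isometries $U_\pm:\mathcal H_{i+1}\to\mathcal H_i$ with orthogonal ranges.
We use the coordinate splitting and one splitting for each $O$:
\[
U_+=\begin{bmatrix}I\\0\end{bmatrix},\ \ U_-=\begin{bmatrix}0\\I\end{bmatrix};
\qquad\qquad
U_+=\frac15\begin{bmatrix}3I\\4O\end{bmatrix},\ \ U_-=\frac15\begin{bmatrix}4I\\-3O\end{bmatrix}.
\]
Repeat some of them to get a list of $2^a$ splittings.
If $U$ is obtained by choosing a splitting and a sign uniformly, then every symmetric $Z$ on $\mathcal H_i$ satisfies
\begin{equation}\label{eq:step}
\EE\,\tau(U^TZU)=\tau(Z),\qquad \EE|U^TZU|^2=|Z|^2-\Delta(Z),\qquad\text{where }\Delta(Z):=\EE|U_+^TZU_-|^2 .
\end{equation}

\begin{lemma}\label{lem:mix}
There is an absolute constant $c_1>0$ with the following property.
Suppose that the graph is a {\sc No} instance, that $i<r$, and that $0\preceq Z\preceq I$ on $\mathcal H_i$.
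If $\tau(Z)\le2r\delta$ and at least $\delta n_i$ eigenvalues of $Z$ are at least $1/2$, then
\[
\Delta(Z)+2^{-q}\ge2c_1\delta .
\]
\end{lemma}

\begin{proof}
Let $\gamma^2=\Delta(Z)+2^{-q}$. Every splitting has $|U_+^TZU_-|=O(\gamma)$.
Write $Z=\left[\begin{smallmatrix}Z_1&Z_2\\Z_2^T&Z_3\end{smallmatrix}\right]$.
The coordinate splitting gives $|Z_2|=O(\gamma)$.
For the splitting of $O$,
\[
25\,U_+^TZU_-=12(Z_1-O^TZ_3O)-9Z_2O+16\,O^TZ_2^T .
\]
Taking $O=I$ shows that $|Z_1-Z_3|=O(\gamma)$.
So $Z'=(Z_1+Z_3)/2$ satisfies $|Z'-O^TZ'O|=O(\gamma)$ for every listed $O$.

Let $\bar Z$ be the average of $Z'$ under conjugation by $I\otimes{\rm Sym}(D)$.
By~\eqref{eq:kassabov}, $|Z'-\bar Z|=O(\gamma)$.
With $E$ the projector onto the constant vectors of $\RR^D$, we have
\[
\bar Z=X\otimes(I-E)+X'\otimes E,\qquad 0\preceq X,X'\preceq I .
\]
Hence $|\bar Z-X\otimes I|^2\le1/D\le\gamma^2$ and $\tau(X)\le2\tau(Z)$.
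Define $f:V\to[0,1]$ by $f(u)=X_{uu}$.
For $u\ne v$, half of the vectors $\alpha$ have $\langle u+v,\alpha\rangle=1$. Therefore
\[
2\,|X-\diag f|^2=|X\otimes I-\Theta(X\otimes I)\Theta|^2=O(\gamma^2).
\]
Combining these estimates, and then using $O={\rm Rot}$, we obtain
\begin{equation}\label{eq:rigid}
|Z-\diag f\otimes I|^2+\EE_{\text{arcs }(u,v)}\big(f(u)-f(v)\big)^2=O(\gamma^2).
\end{equation}

It remains to show that the left side is at least $\delta/256$.
Let $S_1=\{f\ge1/4\}$ and $S_2=\{f\ge1/8\}$.
If $|S_1|<\delta|V|/2$, then the Hoffman--Wielandt inequality shows that the first term is at least $\delta/32$.
Assume now that $|S_1|\ge\delta|V|/2$.
By Markov's inequality, $|S_2|\le32r\delta|V|$.
So $S_2$ can be divided into at most $96r$ parts of size at most $\delta|V|/2$.
The union of any two parts lies in a set of size $\delta|V|$. Thus $e(S_2)\le(96r)^2\eta\delta=\delta/4$.
At least a $\delta/4$ fraction of the arcs therefore goes from $S_1$ to $V\setminus S_2$.
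On each of them $(f(u)-f(v))^2\ge1/64$, so the second term in~\eqref{eq:rigid} is at least $\delta/256$.
\end{proof}

We fix $q=\max\{L,\lceil\log_2(1/(c_1\delta))\rceil\}$, so that Lemma~\ref{lem:mix} gives $\Delta(Z)\ge c_1\delta$.

\paragraph{The matrix.}
Let $k=(1-\delta)n_0$ and $N=2^{L+1}k$.
Let $t_0$ be the right child of the root of the HSS tree.
Group the levels below $t_0$ into $r$ stages of $a+1$ levels, with the leftover levels at the bottom.
In each stage, the first $a$ branchings select a splitting and the last one selects a sign.
For $t\ge t_0$, let $i(t)$ be the number of completed stages, and put $n(t)=n_{i(t)}$.
Let $R_t:\mathcal H_{i(t)}\to\mathcal H_0$ be the product of the selected isometries.
Identify $\mathcal H_0$ with $n_0\le2k$ coordinates in the left half of $\{1,\dots,N\}$.
Put $\omega=2^{L-1}n_r\delta$, and let $\Omega=\lceil\sqrt{2r\omega}\,\rceil$.
The matrix $M$ has two kinds of nonzero entries.

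\begin{itemize}
\item {\em Signal.} For each leaf $\ell\ge t_0$, place $R_\ell$ in the rows of $\mathcal H_0$ and in $n_r\le k$ columns of $I_\ell$.
\item {\em Padding.} For $t\ge t_0$ let $\pi_t=k-(1-\delta)n(t)$.
These numbers depend only on the level, are nondecreasing, are multiples of $2^L$, and satisfy $\pi_{t_0}=0$.
For each pair of siblings $t,t'$ below $t_0$, choose $\pi_t-\pi_{t^-}/2$ unused indices in each of $I_t$ and $I_{t'}$, spread evenly over their leaves.
Match the two sets, and put $M_{xy}=M_{yx}=\Omega$ for each matched pair $x,y$.
\end{itemize}

By induction, exactly $\pi_t\le k$ indices of $I_t$ are matched outside $I_t$.
So each leaf has room for its signal and padding indices.
Let $\mathcal P_t$ be the coordinate subspace of the partners of these $\pi_t$ indices.
Then the column space of $M(I_t^c,I_t)$ is $\range R_t\oplus\mathcal P_t$, and it has dimension $k+\delta n(t)$.
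The block columns of all other nodes are zero.
Let $F_t$ be the left null space of $M(I_t^c,I_t)$. As in Lemma~\ref{lem:hss}(a), $F$ is a flag. It satisfies
\begin{equation}\label{eq:deficit}
d_t-\dim F_t=\delta\,n(t)\qquad\text{for }t\ge t_0 .
\end{equation}

\subsection{Hardness and tightness}

\begin{lemma}\label{lem:yes}
In the {\sc Yes} case, $\col(M)\le6\omega$ and $\hss(M)\le12\omega$.
\end{lemma}

\begin{proof}
Let $S$ be the given set.
Let $\Pi_i$ project onto the coordinates of $\mathcal H_i$ whose vertex lies in $S$.
Let $\Xi_i$ project onto those whose arc leaves $S$.
Then $\tau(\Pi_i)=\delta$ and $\tau(\Xi_i)\le\eta\delta$.
For every splitting other than that of ${\rm Rot}$, we have $U_\pm^T\Pi_iU_\pm=\Pi_{i+1}$.
For that of ${\rm Rot}$, the matrix $U_\pm^T\Pi_iU_\pm$ is diagonal, nonnegative, and equal to $1$ on the arcs inside $S$.
In all cases, $U_\pm^T\Pi_iU_\pm+\Xi_{i+1}\succeq\Pi_{i+1}$.

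Define a monotone family $Z$ that is zero outside the subtree of $t_0$, starts with $Z_{t_0}=\Pi_0$, and gains $R_t\Xi_{i(t)}R_t^T$ at each node $t$ that completes a stage.
By induction, $R_t^TZ_tR_t\succeq\Pi_{i(t)}$.
Since $\range R_t\perp F_t$, Lemma~\ref{lem:complete} and~\eqref{eq:deficit} give a feasible flag.
Since $Q_\ell$ vanishes on $F_\ell$, its cost is at most
\[
3\sum_{\ell\ge t_0}\Tr(R_\ell^TZ_\ell R_\ell)\le3\cdot2^{L-1}n_r(\delta+r\eta\delta)\le6\omega .
\]
Here we used the first identity in~\eqref{eq:step}. This proves $\col(M)\le6\omega$.

For the row constraints, replace only the block $M(I_{t_0}^c,I_{t_0})$ by the corresponding block of the column solution, which has rank at most $k$.
The nonzero parts of the block rows in the left half are submatrices of this block.
The block rows in the right half contain only padding and have rank $\pi_t\le k$.
Lemma~\ref{lem:hss}(b) gives $\hss(M)\le12\omega$.
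\end{proof}

\begin{lemma}\label{lem:no}
In the {\sc No} case, $\hss(M)\ge\col(M)\ge c_2r\omega$, where $c_2=\min\{1,c_1/8\}$.
\end{lemma}

\begin{proof}
Let $W$ be an optimal flag for Lemma~\ref{lem:hss}(a), and write its cost as $\zeta\omega$. We may assume that $\zeta\le r$.
For $t\ge t_0$ put $Z_t=R_t^TP_{W_t}R_t$, so that $0\preceq Z_t\preceq I$.

By~\eqref{eq:deficit}, $W_t$ meets $\range R_t\oplus\mathcal P_t$ in a space of dimension at least $\delta n(t)$.
Let $x$ be a unit vector in this space.
It belongs to $W_\ell$ for every leaf $\ell\ge t$, so
\[
r\omega\ge\sum_{\ell\ge t}x^TQ_\ell x=\norm{x^TM(I_t^c,I_t)}^2\ge\Omega^2\norm{P_{\mathcal P_t}x}^2 .
\]
Hence $\norm{R_t^Tx}^2\ge1/2$.
It follows that at least $\delta n(t)$ eigenvalues of $Z_t$ are at least $1/2$.

Follow a uniformly random path from $t_0$ to a leaf, and let $Z^{(i)}$ be the matrix $Z_t$ at the end of stage $i$, with $Z^{(0)}=Z_{t_0}$.
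Since $W$ is nested, $Z^{(i+1)}\succeq U^TZ^{(i)}U$, where $U$ is the isometry selected in stage $i+1$.
By~\eqref{eq:step}, $\EE\,\tau(Z^{(i)})$ is nondecreasing in $i$.
The cost is at least $\sum_{\ell\ge t_0}\Tr Z_\ell$, so
\[
\EE\,\tau(Z^{(i)})\le\zeta\delta\le r\delta\qquad\text{for }0\le i\le r .
\]
With probability at least $1/2$ we thus have $\tau(Z^{(i)})\le2r\delta$.
Lemma~\ref{lem:mix} gives $\EE\,\Delta(Z^{(i)})\ge c_1\delta/2$ for $i<r$.

Consider the potential $\varphi(Z)=\tau(2Z-Z^2)$.
On $0\preceq Z\preceq I$ it is nonnegative and increasing, because $2\lambda-\lambda^2$ is so on $[0,1]$.
By~\eqref{eq:step},
\[
\EE\,\varphi(Z^{(i+1)})\ge\EE\,\varphi(Z^{(i)})+\EE\,\Delta(Z^{(i)}).
\]
Summing over the stages gives $rc_1\delta/2\le\EE\,\varphi(Z^{(r)})\le2\zeta\delta$. Hence $\zeta\ge c_1r/4$.
\end{proof}

\begin{theorem}\label{thm:hard}
Assume SSEH. There are absolute constants $c>0$ and $L_0$ such that, for every fixed $L\ge L_0$ and with $k$ part of the input, it is NP-hard to approximate within a factor $cL$
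\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] the value $\hss(M)$ for HSS matrices with $L$ levels;
\item[(b)] the optimum of~\eqref{eq:distill} on binary prefix trees of depth $L+1$.
\end{enumerate}
For scalar values ($b=1$) and unrestricted depth, it is NP-hard to approximate~\eqref{eq:distill} within any constant.
\end{theorem}

\begin{proof}
Given $L$, take the $\delta$ that SSEH provides for $\eta=(192r)^{-2}$.
The matrix $M$ is rational and is built in polynomial time.
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, both $\hss(M)$ and $\col(M)$ differ between the two cases by a factor of at least $c_2r/12$.
For large $L$ we have $r\ge L/(2a+2)$. This proves (a).

For (b), view the HSS tree as a prefix tree with uniformly distributed leaves.
Let the value that enters at $t$ consist of the coordinates in $I_t^c\setminus I_{t^-}^c$.
Let $T_\ell=M_\ell^T$ at the leaves, and let $T_t=0$ elsewhere.
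Pad the values to a common dimension $b$ with coordinates that no $T_t$ uses.
This does not change the optimum, because an SSM can ignore them.
By Lemmas~\ref{lem:ssm} and~\ref{lem:hss}(a), the optimum is $2^{-L}\col(M)$.

For the last claim, replace each node by a path of $b$ nodes that reads one coordinate per step, with zero target until its last node.
The optimum is again unchanged.
Indeed, $b$ scalar updates compose to one vector update, and a vector update can be carried out by applying $A_t$ first and then adding the columns of $B_t$ one at a time.
\end{proof}

The same construction shows, without any hypothesis, that the factor in Theorem~\ref{thm:convex} cannot be replaced by $o(\log(kL))$.

\begin{theorem}\label{thm:gap}
For arbitrarily large $L$ there is a flag problem with $k=2^{O(L)}$ for which $\OPT$ is at least $c_3\log(kL)$ times the value of~\eqref{eq:sdp}. Here $c_3>0$ is an absolute constant.
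\end{theorem}

\begin{proof}
Take $\delta=\eta$ and the complete graph with loops on $2/\delta$ vertices.
A set of size $\delta|V|$ has $e(S)=\delta^2=\eta\delta$.
So Lemma~\ref{lem:no} gives $\OPT\ge c_2r\omega$.
Let $Y_t=P_{F_t}+\delta R_tR_t^T$ for $t\ge t_0$, and let $Y_t=P_{X_t}$ elsewhere.
This family is monotone, because the part of $\range R_{t^-}$ orthogonal to $\range R_t$ lies in $F_t\cap F_{t^-}^\perp$.
By~\eqref{eq:deficit} it is a fractional flag, and its cost is $2^{L-1}n_r\delta=\omega$.
Finally, $|V|=O(L^2)$ and $q=O(L)$. Hence $k=2^{O(L)}$ and $\log(kL)=O(r)$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Causal distillation into a selective SSM and HSS approximation both reduce to choosing nested subspaces on a tree.
A semidefinite program and a randomized rounding solve both within a factor $O(\log(kL))$ at the prescribed rank.
When the rank is unrestricted, the linear dependence on the depth of level-by-level compression is unavoidable under SSEH.

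Some questions remain open.
Our hardness result is conditional, and it concerns fixed depth and growing rank.
It does not determine the best factor when $k$ and $L$ grow together, and it says nothing about a single sequence, because the construction relies on branching.
It would also be useful to attain the logarithmic factor with a moderate constant, or with access to the matrix only through matrix-vector products.

\begin{thebibliography}{99}

\bibitem[Amsel et~al., 2025]{Amsel:2025}
Amsel, N., Chen, T., Duman Keles, F., Halikias, D., Musco, C., Musco, C., and Persson, D. (2025).
Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937.

\bibitem[Bick et~al., 2024]{Bick:2024}
Bick, A., Li, K.~Y., Xing, E.~P., Kolter, J.~Z., and Gu, A. (2024).
Transformers to SSMs: Distilling quadratic knowledge to subquadratic models. arXiv:2408.10189.

\bibitem[Chan et~al., 2012]{Chan:2012}
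Chan, T.~M., Grant, E., K\"onemann, J., and Sharpe, M. (2012).
Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In {\em SODA}.

\bibitem[Chattopadhyay et~al., 2026]{Chattopadhyay:2026}
Chattopadhyay, A., Nunez, E., Kaul, P., Bowman, B., Becker, E., Zancato, L., Thomas, D., Xia, W., and Soatto, S. (2026).
Priming: Hybrid state space models from pre-trained Transformers. arXiv:2605.08301.

\bibitem[Chen et~al., 2017]{Chen:2017}
Chen, J., Avron, H., and Sindhwani, V. (2017).
Hierarchically compositional kernels for scalable nonparametric learning. {\em Journal of Machine Learning Research}, 18.

\bibitem[Dao and Gu, 2024]{Dao:2024}
Dao, T. and Gu, A. (2024).
Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. In {\em ICML}.

\bibitem[Dewilde and van~der Veen, 1998]{Dewilde:1998}
Dewilde, P. and van~der Veen, A.-J. (1998).
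{\em Time-Varying Systems and Computations}. Kluwer.

\bibitem[Gohberg et~al., 2005]{Gohberg:2005}
Gohberg, I., Lancaster, P., and Rodman, L. (2005).
{\em Indefinite Linear Algebra and Applications}. Birkh\"auser.

\bibitem[Gr\"otschel et~al., 1988]{Grotschel:1988}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988).
{\em Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Gu and Dao, 2023]{Gu:2023}
Gu, A. and Dao, T. (2023).
Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.

\bibitem[Harrow, 2008]{Harrow:2008}
Harrow, A.~W. (2008).
Quantum expanders from any classical Cayley graph expander. {\em Quantum Information and Computation}, 8.

\bibitem[Kassabov, 2007]{Kassabov:2007}
Kassabov, M. (2007).
Symmetric groups and expander graphs. {\em Inventiones Mathematicae}, 170:327--354.

\bibitem[Lund et~al., 1999]{Lund:1999}
Lund, C., Phillips, S., and Reingold, N. (1999).
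Paging against a distribution and IP networking. {\em Journal of Computer and System Sciences}, 58.

\bibitem[Musco et~al., 2021]{Musco:2021}
Musco, C., Musco, C., and Woodruff, D.~P. (2021).
Simple heuristics yield provable algorithms for masked low-rank approximation. In {\em ITCS}. arXiv:1904.09841.

\bibitem[Overton and Womersley, 1992]{Overton:1992}
Overton, M.~L. and Womersley, R.~S. (1992).
On the sum of the largest eigenvalues of a symmetric matrix. {\em SIAM Journal on Matrix Analysis and Applications}, 13.

\bibitem[Raghavendra and Steurer, 2010]{Raghavendra:2010}
Raghavendra, P. and Steurer, D. (2010).
Graph expansion and the unique games conjecture. In {\em STOC}.

\bibitem[Reingold et~al., 2002]{Reingold:2002}
Reingold, O., Vadhan, S., and Wigderson, A. (2002).
Entropy waves, the zig-zag graph product, and new constant-degree expanders. {\em Annals of Mathematics}, 155.

\bibitem[Varadarajan, 2010]{Varadarajan:2010}
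Varadarajan, K. (2010).
Weighted geometric set cover via quasi-uniform sampling. In {\em STOC}.

\bibitem[Xia et~al., 2010]{Xia:2010}
Xia, J., Chandrasekaran, S., Gu, M., and Li, X.~S. (2010).
Fast algorithms for hierarchically semiseparable matrices. {\em Numerical Linear Algebra with Applications}, 17.

\end{thebibliography}

\end{document}
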